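# The Price of Monotonicity in Block Thresholding

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Classical horizontal and vertical block thresholding rules are *monotone*: enlarging empirical coefficients in modulus never makes an estimated coefficient smaller in modulus. We determine the worst-case cost of this property under quadratic loss, in Gaussian white noise of known level $\varepsilon$, over solid classes (those stable under shrinking of coefficients). If the minimax risk is at most $x\varepsilon^2$, with $x\ge1$, some monotone estimator has risk $O(x^{3/2}\varepsilon^2)$, and the exponent $3/2$ cannot be lowered. Likewise, the minimax rate $\varepsilon^{4s/(1+2s)}$ guarantees the monotone rate $\varepsilon^{8s/(3+4s)}$ and no better one. On the extremal classes, block thresholding with a data-driven partition keeps the faster rate. In dimension $n$, the largest ratio of the two risks is $(2+o(1))\log n$, and it is of order $(\log n)^{1-p/2}$ over $p$-convex solid classes, $0<p\le2$.

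*Key words:* block thresholding, data-driven partitions, information pooling, minimax and maxiset approaches, monotone rules, wavelets

## 1. Introduction

Term-by-term wavelet thresholding mimics the ideal choice among $n$ coefficients up to a factor $2\log n$ (Donoho & Johnstone, 1994). Block methods were designed to remove such factors by letting each coefficient borrow evidence from others, and on many Besov balls they succeed (Hall *et al.*, 1998; Cai, 1999).

Autin, Freyermuth & von Sachs (2014) compared a family of these methods through their maxisets and identified the best score and threshold within it. They closed by asking what data-driven partitions would bring. All the members of their family follow one principle: a large coefficient can only speak in favour of the others. So do the usual rules based on overlapping blocks, trees or false discovery rates. We call such rules *monotone*. How far can this principle go when blocks, scores and thresholds may all be tailored to the class of signals?

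We answer this question in the worst case over solid classes. Suppose that the minimax quadratic risk is $x\varepsilon^2$, with $x$ large. The best guarantees are of the following orders.

| Estimators | Risk |
|---|---|
| term-by-term | $x^2\varepsilon^2$ |
| monotone | $x^{3/2}\varepsilon^2$ |
| unrestricted | $x\varepsilon^2$ |

The middle line is our main result. Its upper bound requires a new monotone rule, in which random groups of coefficients vote. Its lower bound holds for every monotone estimator, however many coefficients it pools.

In maxiset terms, there is an estimator with a data-driven partition that reconstructs at the rate $\varepsilon^{4s/(1+2s)}$ a class on which every monotone rule is polynomially slower. That class uses very fine scales. Under a Besov constraint of regularity below $s$, monotone rules can still be forced to pay the whole logarithm of term-by-term thresholding.

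The closest earlier lower bounds are those of Cai (2008). They show that separable rules, and rules that pool too few observations, cannot adapt over Besov balls. Our bounds place no limit on pooling and hold even when the class is known. In the other direction, Donoho *et al.* (1990) proved that diagonal linear rules, which are monotone, are minimax up to a constant on compact quadratically convex solid classes. We show that $p$-convexity with $p<2$ is not enough, and we find the exact order of the loss. Positive results for permutation-invariant norm balls are given by Neykov (2026). The unrestricted minimax risk over star-shaped sets is described through local entropy by Prasadan & Neykov (2024).

Section 2 fixes the model, and Section 3 defines the estimators. Section 4 states the main results. Section 5 shows that the obstruction also occurs for clusters whose positions follow a generic linear model. Section 6 concludes, and the proofs are gathered in the Appendix.

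## 2. Wavelet setting and model

We identify $f\in L_2([0,1])$ with its coefficients $\theta=(\theta_i)_{i\in I}$ in a periodized orthonormal wavelet basis. Scale $j$ carries $2^j$ coefficients, and the scaling coefficient is one more coordinate. We observe
$$y_i=\theta_i+\varepsilon\xi_i,\qquad i\in I,$$
where the $\xi_i$ are independent $\mathcal N(0,1)$ variables and $\varepsilon$ is known. Estimators may depend on $\varepsilon$. When scales play no role, $I$ may be any finite or countable set.

We write $\|\cdot\|$ for the $\ell_2$ norm, $\theta_S$ for the restriction of $\theta$ to $S$, and $\mathbf 1_S$ for the indicator vector of $S$. Inequalities such as $|\eta|\le|\theta|$ are coordinatewise. The function $\Phi$ is the standard normal distribution function. A class is bounded in $\mathcal B^\sigma_{2,\infty}$ if the energy of its elements on the scales $j\ge J$ is uniformly $O(2^{-2J\sigma})$.

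The *maxiset* of $\hat\theta$ for the rate $\rho_\varepsilon$ is the set of $\theta$ such that $\sup_{0<\varepsilon<1}\rho_\varepsilon^{-1}\mathbb E_\theta\|\hat\theta-\theta\|^2<\infty$.

**Definition 1.** A non-empty class $\Theta\subset\ell_2(I)$ is *solid* if $\theta\in\Theta$ and $|\eta|\le|\theta|$ imply $\eta\in\Theta$. It is *$p$-convex* if $\{(|\theta_i|^p)_i:\theta\in\Theta\}$ is convex. Its minimax risk is
$$\mathcal R_\varepsilon(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2 .$$

Besov bodies are solid. We shall use three standard facts, stated for $\varepsilon=1$.

**(F1)** If $\Theta$ is solid, $\theta\in\Theta$ and $\Lambda>0$, then
$$\sum_i\min(\theta_i^2,\Lambda)\le(\Lambda+\pi^2)\,\mathcal R_1(\Theta).$$
Indeed, put independent cosine-squared priors on the intervals $[-|\theta_i|,|\theta_i|]$. The van Trees inequality (Gill & Levit, 1995) gives $\mathcal R_1(\Theta)\ge\sum_i\theta_i^2/(\theta_i^2+\pi^2)$. For $\Lambda=1$ we use $1+\pi^2\le11$.

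**(F2)** Soft thresholding of $y_i$ at $\lambda$ has risk at most $e^{-\lambda^2/2}+\min(\theta_i^2,1+\lambda^2)$ (Donoho & Johnstone, 1994).

**(F3)** For a finite family $\mathcal G$ of finite sets, there is an estimator whose risk at every $\theta$ is at most
$$\min_{S\in\mathcal G}\big(\|\theta_{S^c}\|^2+|S|\big)+4\log|\mathcal G|$$
(Leung & Barron, 2006).

## 3. Monotone estimators and data-driven partitions

**Definition 2.** An estimator is *monotone* if $|y|\le|y'|$ implies $|\hat\theta(y)|\le|\hat\theta(y')|$. We denote by $\mathcal M_\varepsilon(\Theta)$ the minimax risk over $\Theta$ among monotone estimators.

*Example 1.* A rule that keeps $y_i$ when the $\ell_p$-mean of an associated block exceeds a fixed threshold is monotone. The blocks may overlap, cross scales and have any size. This covers the horizontal block thresholding family of Autin *et al.* (2014). Block James–Stein shrinkage (Cai, 1999) is also monotone, as is any union of monotone keep-or-kill rules.

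*Example 2.* Keep the largest set $S$ maximizing $\|y_S\|^2-\mathrm{pen}(S)$ over a finite lattice of sets, where the penalty is submodular. This rule is monotone (Topkis, 1978). Tree pruning and concave penalties on $|S|$ are special cases.

*Example 3.* Step-up false discovery rate thresholding is monotone, since lowering $p$-values can only enlarge the set of rejections.

Rules whose tuning parameters are fitted to the data need not be monotone. We use the following kind, in which the data choose the blocks.

**Definition 3.** A *block* is a finite non-empty subset of $I$. Give each block a weight $\tau(B)\in[|B|,\infty]$, with $\sum_Be^{-\tau(B)}\le1$. The *partition estimator* $\tilde\theta$ selects a finite collection of disjoint blocks maximizing
$$\sum_B\big(\|y_B\|^2-16\,\varepsilon^2\tau(B)\big).$$
It keeps the coefficients in these blocks and kills the others.

If the blocks of finite weight are disjoint, this is ordinary block thresholding with the $\ell_2$ score. Otherwise blocks compete, and a large coefficient can speak against another one.

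Let $\mathrm{pen}(S)$ be the smallest total weight of a partition of $S$ into blocks, with $\mathrm{pen}(\emptyset)=0$. The next bound is a model selection inequality of the type proved by Birgé & Massart (2001). Maxisets of such estimators are studied by Autin *et al.* (2010).

**Proposition 1.** *For every $\theta\in\ell_2(I)$ and every finite $S$,*
$$\mathbb E_\theta\|\tilde\theta-\theta\|^2\le4\|\theta_{S^c}\|^2+44\,\varepsilon^2\,\mathrm{pen}(S)+49\,\varepsilon^2 .$$

## 4. Main results

A family of sets is *hereditary* if it contains all subsets of its members. Our upper bounds rest on the following construction.

**Proposition 2.** *Let $H\ge1$, and let $\mathcal F$ be a non-empty hereditary family with $|\mathcal F|\le e^H$. There is a monotone estimator whose risk is at most $CH^{3/2}\varepsilon^2$ at every $\theta$ such that*
$$\min_{F\in\mathcal F}\|\theta_{F^c}\|^2\le H^{3/2}\varepsilon^2 .$$
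*The constant $C$ is absolute.*

**Theorem 1 (Minimax result).** *There are absolute constants $c,C,x_0>0$ such that the following holds for every $\varepsilon>0$.*

(i) *If $\Theta$ is solid, $x\ge1$ and $\mathcal R_\varepsilon(\Theta)\le x\varepsilon^2$, then $\mathcal M_\varepsilon(\Theta)\le Cx^{3/2}\varepsilon^2$.*

(ii) *For every $x\ge x_0$, there is a compact solid class $\Theta$ with $\mathcal R_\varepsilon(\Theta)\le x\varepsilon^2$ and $\mathcal M_\varepsilon(\Theta)\ge cx^{3/2}\varepsilon^2$.*

*Remark 1.* For separable estimators, $\hat\theta_i=g_i(y_i)$, the same statement holds with exponent $2$ (see A.5). In the worst case, monotone pooling therefore closes exactly half of the gap in the exponent.

### 4.1. Asymptotic results

**Theorem 2 (Maxiset result).** *Let $s>0$.*

(i) *If $\Theta$ is solid and $\mathcal R_\varepsilon(\Theta)=O(\varepsilon^{4s/(1+2s)})$ on $0<\varepsilon<1$, then $\mathcal M_\varepsilon(\Theta)=O(\varepsilon^{8s/(3+4s)})$.*

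*Moreover, there is a partition estimator $\tilde\theta$ with the two properties below. Its weights depend on neither $s$ nor $\varepsilon$, and each of its blocks lies within one scale.*

(ii) *It attains the rate $\varepsilon^{4s/(1+2s)}$ uniformly on a compact solid class $\Theta_s$. For every monotone estimator $\hat\theta$,*
$$\limsup_{\varepsilon\to0}\ \varepsilon^{-\frac{8s}{3+4s}}\ \mathbb E_\theta\|\hat\theta-\theta\|^2>0$$
*for all $\theta$ in a dense $G_\delta$ subset of $\Theta_s$.*

(iii) *For each $0<\sigma<s$, it attains the rate $\varepsilon^{4s/(1+2s)}$ uniformly on a compact solid class $\Theta_{s,\sigma}$ that is bounded in $\mathcal B^\sigma_{2,\infty}$. For every monotone estimator $\hat\theta$,*
$$\limsup_{\varepsilon\to0}\ \big(\varepsilon\sqrt{\log\varepsilon^{-1}}\big)^{-\frac{4s}{1+2s}}\ \mathbb E_\theta\|\hat\theta-\theta\|^2>0$$
*for all $\theta$ in a dense $G_\delta$ subset of $\Theta_{s,\sigma}$.*

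Thus the maxiset of $\tilde\theta$ for the rate $\varepsilon^{4s/(1+2s)}$ is contained in no maxiset of a monotone estimator for a rate $o(\varepsilon^{8s/(3+4s)})$.

The rate in (iii) is the usual rate of term-by-term thresholding (Cohen *et al.*, 2001). By (F1) and (F2), truncated soft thresholding attains it on $\Theta_{s,\sigma}$. On that class, no monotone use of neighbouring coefficients improves the rate.

We now fix the number of coefficients. Let $\Pi_n$ be the supremum of $\mathcal M_1(\Theta)/\mathcal R_1(\Theta)$ over solid classes $\Theta\subset\mathbb R^n$ other than $\{0\}$. Let $\Pi_{n,p}$ be the same supremum over those that are also $p$-convex.

**Theorem 3.** *As $n\to\infty$,*

(i) $\Pi_n=(2+o(1))\log n$;

(ii) $\Pi_{n,p}\asymp(\log n)^{1-p/2}$ *for each $0<p\le2$, with constants depending only on $p$.*

The factor $2\log n$ is classically the price of competing with an oracle. By (i), monotone rules can be made to pay it in full against an estimator that sees only the data. By (ii), the price over convex solid classes is of order $\sqrt{\log n}$.

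## 5. Clusters whose positions follow a linear model

Consider $k$ windows of coefficients, each containing one cluster of three adjacent coefficients. Suppose that the vector of cluster positions lies in a known subspace $V\subset\mathbb R^k$ of dimension $d$.

Precisely, let $Q$ be a positive integer and $I=\{1,\dots,k\}\times\{-Q-1,\dots,Q+1\}$. Let $\Theta(V,Q)$ consist of the vectors supported on one of the sets
$$F(x)=\{(l,u):|u-\lfloor x_l\rfloor|\le1\},\qquad x\in V,\ \|x\|_\infty\le Q.$$
For an integer $q\ge3$, call $V$ *$q$-incoherent* if, for every $l$, it contains a vector $v^l$ with $v^l_l=1$ and $|v^l_{l'}|\le1/q$ for all $l'\ne l$.

**Theorem 4.** *If $V$ is $q$-incoherent and $Q\ge k^2q$, then, as $k,q\to\infty$,*
$$\mathcal R_1(\Theta(V,Q))\le3k+4d\log(3kQ),\qquad \mathcal M_1(\Theta(V,Q))\ge(2-o(1))\,k\log q .$$
*In particular, let $V$ be uniformly distributed among the subspaces of dimension $\lfloor k/\log^2k\rfloor$, and let $Q=k^3$. With probability tending to one, $\mathcal R_1\le(3+o(1))k$ and $\mathcal M_1\ge(1-o(1))k\log k$.*

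This example shows the mechanism behind all our lower bounds. A rule may keep a moderate coefficient because the other windows predict its position. But the clusters of one signal contain many slightly different configurations, and these predict many different positions. A monotone rule must honour all of these predictions. It can avoid the false negatives only by accepting a flood of false positives.

## 6. Summary of results and conclusion

Over solid classes, the worst-case price of monotonicity is a factor of order $\sqrt{\mathcal R_\varepsilon/\varepsilon^2}$ when this quantity is large. In dimension $n$ it is asymptotically $2\log n$. No choice of fixed blocks, increasing scores and thresholds removes it. On the classes of Theorem 2, letting the data choose between competing blocks does remove it.

These are worst-case results for quadratic loss and a known noise level, and they assert no loss on Besov balls. Our partition estimator uses blocks that need not be intervals, and we make no claim about its computational cost. The maxisets of the specific algorithms of Evers & Heaton (2009) and Heaton (2009) are not determined here.

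## Appendix: Proofs of results

By scaling, we take $\varepsilon=1$ except in A.6.

### A.1. Proof of Proposition 1

We have $\sum_{S\neq\emptyset}e^{-\mathrm{pen}(S)}\le\prod_B(1+e^{-\tau(B)})-1\le e-1$. Put
$$Z=\sup_S\big(\|\xi_S\|^2-6\,\mathrm{pen}(S)\big)\ge0.$$
Since $\mathbb Ee^{\|\xi_S\|^2/4}=2^{|S|/2}$ and $|S|\le\mathrm{pen}(S)$, a union bound gives $\mathbb P(Z>t)\le(e-1)e^{-t/4}$. Hence $\mathbb EZ\le7$.

The criterion $\|y_S\|^2-16\,\mathrm{pen}(S)$ is at most $2\|\theta\|^2+2Z-4\,\mathrm{pen}(S)$, and only finitely many sets have penalty below a given bound. So a maximizer $\hat S$ exists almost surely. It satisfies
$$\|y_{S\setminus\hat S}\|^2+16\,\mathrm{pen}(\hat S)\le\|y_{\hat S\setminus S}\|^2+16\,\mathrm{pen}(S).$$
Using $\theta_i^2/2-\xi_i^2\le y_i^2\le2\theta_i^2+2\xi_i^2$, we get
$$\tfrac12\|\theta_{\hat S^c}\|^2+4\,\mathrm{pen}(\hat S)\le2\|\theta_{S^c}\|^2+22\,\mathrm{pen}(S)+3Z .$$
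The loss is at most $\|\theta_{\hat S^c}\|^2+6\,\mathrm{pen}(\hat S)+Z$, and the result follows. ∎

### A.2. Proof of Proposition 2

The lists below adapt the fingerprint idea of Kleitman & Winston (1982) and the halving argument of online learning (Littlestone, 1988). The voting step makes them resistant to noise while preserving monotonicity.

*The estimator.* Let $U$ be the union of the members of $\mathcal F$. By heredity, $|U|\le e^H$ and every member has at most $2H$ elements. Let $\deg(T)$ be the number of members containing $T$. For $T\in\mathcal F$ and $w>0$, define the list
$$L_w(T)=\{i\in U:\deg(T\cup\{i\})\ge e^{-w}\deg(T)\}.$$
Since $\sum_i\deg(T\cup\{i\})\le2H\deg(T)$,
$$|L_w(T)|\le2He^w. \tag{1}$$

We use the levels $w=\sqrt H,\,2\sqrt H,\,4\sqrt H,\dots$, stopping at the first one with $w\ge H$. At level $w$, put
$$h=\lceil H/w\rceil,\qquad Y_w=\{i\in U:|y_i|\ge8\sqrt w\}.$$
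Colour the elements of $U$ with $2h$ colours, uniformly, independently of each other and of $y$.

Given $W\in\mathcal F$, a colour *votes for $i$ in $W$* if $i\in L_w(T)$ for some $T\subset W$ whose elements all have that colour. The set $T$ may be empty. The index $i$ is *accepted at level $w$* if $i\in Y_w$ and there is $W\in\mathcal F$, with $W\subset Y_w$, in which at least $h$ colours vote for $i$.

Keep $y_i$ if $i$ is accepted at some level, and kill it otherwise. For fixed colourings, the kept set $\hat S$ increases with $|y|$. Averaging over the colourings gives the monotone estimator $\hat\theta_i=y_i\,\mathbb P(i\in\hat S\mid y)$. By Jensen's inequality, its risk is at most
$$\mathbb E\|\theta_{\hat S^c}\|^2+\mathbb E\|\xi_{\hat S}\|^2 .$$
Fix $\theta$, and fix $F\in\mathcal F$ with $\|\theta_{F^c}\|^2\le H^{3/2}$.

*False negatives.* At the last level, $L_w(\emptyset)=U$, so all of $Y_w$ is accepted. Consider another level, so that $w<H$ and $h\le2H/w$. Condition on $y$, and put $W=F\cap Y_w\in\mathcal F$.

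For a given colour, scan $W$ in a fixed order, starting with $T=\emptyset$. Call the current element $i$ *surprising* if $i\notin L_w(T)$. If it is surprising and has the given colour, add it to $T$.

Each addition divides $\deg(T)$ by more than $e^w$, and $1\le\deg(T)\le e^H$ throughout. So there are at most $H/w$ additions. Whether $i$ is surprising depends only on the colours of earlier elements. The expected number of surprising elements is therefore at most $2hH/w$.

A colour votes for every element that is not surprising in its scan. An element of $W$ that is not accepted is thus surprising for more than $h$ of the $2h$ colours. The expected number of such elements is at most
$$\frac{2h\cdot2hH/w}{h}\le\frac{8H^2}{w^2}.$$
An index in $F\setminus\hat S$ either satisfies $y_i^2<64\sqrt H$, or lies in $Y_w\setminus Y_{2w}$ for some level $w<H$. Hence
$$\mathbb E\|y_{F\setminus\hat S}\|^2\le128H^{3/2}+\sum_w128w\cdot\frac{8H^2}{w^2}\le2176\,H^{3/2}.$$
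It follows that $\mathbb E\|\theta_{\hat S^c}\|^2\le\|\theta_{F^c}\|^2+2\,\mathbb E\|y_{F\setminus\hat S}\|^2+2|F|\le CH^{3/2}$.

*False positives.* Let $A=\{i\in U:|\theta_i|>4H^{1/4}\}$. Then $|A|\le2H+H/16\le3H$, so $A$ contributes at most $3H$ to $\mathbb E\|\xi_{\hat S}\|^2$.

Fix a level $w$. If $i\in Y_w\setminus A$, then $|\xi_i|\ge4\sqrt w$, which has probability at most $e^{-8w}$. Let $E_w$ be the event that $Y_w\setminus A$ contains a member of $\mathcal F$ of size $h$. Then
$$\mathbb P(E_w)\le e^He^{-8wh}\le e^{-7H}.$$

Outside $E_w$, every $W\in\mathcal F$ contained in $Y_w$ has fewer than $h$ elements outside $A$. Among $h$ voting colours, one therefore votes through a set $T\subset A$. So every accepted index belongs to the union $\mathcal L_w$ of the lists $L_w(T)$ over the monochromatic sets $T\subset A$ with $T\in\mathcal F$.

The set $\mathcal L_w$ is independent of the noise. For each colour, the expected number of subsets of $A$ of that colour is
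$$\Big(1+\frac1{2h}\Big)^{|A|}\le e^{3w/2}.$$
By (1) and the bounds $2h\le4w$ and $H\le w^2$, we get $\mathbb E|\mathcal L_w|\le8w^3e^{5w/2}$. By the Cauchy–Schwarz inequality, the expected noise energy accepted at level $w$ outside $A$ is at most
$$8w^3e^{5w/2}\cdot\sqrt3\,e^{-4w}+e^H\cdot\sqrt3\,e^{-7H/2}.$$
The levels grow geometrically, and there are at most $2+\log_2H$ of them. The sum of these bounds is therefore at most an absolute constant. ∎

### A.3. Approximation of a solid class

**Lemma 1.** *Let $\Theta$ be solid, with $\mathcal R_1(\Theta)<x$ and $x\ge1$. There is a hereditary family $\mathcal F$ with $\log|\mathcal F|\le760x$ such that $\min_{F\in\mathcal F}\|\theta_{F^c}\|^2\le160x$ for all $\theta\in\Theta$.*

*Proof. Step 1: capturing half of the energy.* Take $\hat\theta$ with risk at most $x$ on $\Theta$. Consider points $\eta^1,\eta^2,\dots$ of $\Theta$ with $\|\eta^j\|^2\le80x$ and mutual distances larger than $\sqrt{8x}$. The events $E_j=\{\|\hat\theta-\eta^j\|^2\le2x\}$ are disjoint. The Markov and Cauchy–Schwarz inequalities give
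$$\tfrac14\le\mathbb P_{\eta^j}(E_j)^2\le e^{80x}\,\mathbb P_0(E_j).$$
So there are at most $4e^{80x}$ such points. Take a maximal collection of them.

Put $S_j=\{i:|\eta_i^j|>1\}$. By (F1), $|S_j|+\|\eta^j_{S_j^c}\|^2\le11x$. Let $\mathcal D$ be the family of all subsets of the sets $S_j$, so that $\log|\mathcal D|\le90x$.

Every $\eta\in\Theta$ with $\|\eta\|^2\le80x$ satisfies $\|\eta_{S_j^c}\|^2\le(\sqrt8+\sqrt{11})^2x\le40x$ for some $j$. Rescaling longer vectors to squared norm $80x$, we obtain
$$\max_{D\in\mathcal D}\|\eta_D\|^2\ge\tfrac12\|\eta\|^2-40x\qquad\text{for all }\eta\in\Theta. \tag{2}$$

*Step 2: duality.* For a probability $\rho$ on $\mathcal D$, let $\rho_i=\rho\{D:i\in D\}$. Fix $\theta\in\Theta$. By (2) and solidity, $\min_\rho\sum_iu_i(\frac12-\rho_i)\le40x$ for every $u$ in $\prod_i[0,\theta_i^2]$, which is a compact convex subset of $\ell_1$. The minimax theorem gives one $\rho$ such that
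$$\sum_i\theta_i^2\big(\tfrac12-\rho_i\big)_+\le40x .$$
The set $F=\{i:\rho_i\ge1/4\}$ then satisfies $\|\theta_{F^c}\|^2\le160x$.

*Step 3: counting.* Let $\mathcal F$ consist of all sets on which $\rho_i\ge1/4$ for some probability $\rho$ on $\mathcal D$. This family is finite and hereditary.

Let $\gamma_i$ be independent standard logistic variables. Barvinok & Samorodnitsky (2007, Theorem 3.1) proved that every non-empty family $\mathcal F$ of subsets of a finite set satisfies
$$\log|\mathcal F|\le\mathbb E\max_{F\in\mathcal F}\sum_{i\in F}\gamma_i .$$
For $F$ in our family, with its associated $\rho$, the heredity of $\mathcal D$ gives
$$\sum_{i\in F}\gamma_i\le4\sum_i\rho_i(\gamma_i)_+\le4\max_{D\in\mathcal D}\sum_{i\in D}\gamma_i .$$
Since $\mathbb Ee^{\gamma_i/2}=\pi/2$, we conclude that $\log|\mathcal F|\le8\log\big(|\mathcal D|(\pi/2)^{11x}\big)\le760x$. ∎

### A.4. The lower bound for monotone estimators

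An *exchange scheme* with parameters $(k,N,\Delta)$ on a finite set $J\subset I$ is a random triple $(F,G,i)$, with $F,G\subset J$, such that:

(a) $i\in G$, $i\notin F$ and $G\setminus\{i\}\subset F$;

(b) $\mathbb P(i=j\mid F)\le1/N$ for every $j$;

(c) the law of $(G,i)$ is within total variation $\Delta$ of that of a pair $(G',i')$, where $G'\subset J$, $|G'|=k$, and $i'$ is uniform on $G'$ given $G'$.

Fix the coefficients outside $J$ arbitrarily, and fix $a\ge1$. For $S\subset J$, let $\mathbb P_S$ be the law of $y$ when $\theta_J=a\mathbf 1_S$. Let $r(S)$ be the corresponding expected loss on the coordinates in $J$.

**Lemma 2.** *For every monotone estimator and every $\delta\in(0,1/3)$ with $\delta\ge\Delta$,*
$$\max\{\mathbb E\,r(G'),\mathbb E\,r(F)\}\ge\min\Big\{(1-3\delta)k(a-1)^2,\ N\delta\,\Phi\big(\Phi^{-1}(\delta)-a\big)\Big\}.$$
*Consequently, if $\Delta\to0$, $a\to\infty$, $N/k\to\infty$ and $\limsup a^2/\log(N/k)<2$, the left side is at least $(1-o(1))ka^2$. This holds uniformly in the estimator and in the coefficients outside $J$.*

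*Proof.* Call a pair $(S,j)$ *detected* if $\mathbb P_S(|\hat\theta_j|>1)\ge\delta$.

Suppose first that $(G,i)$ is detected with probability less than $\delta$. Then $(G',i')$ is detected with probability less than $2\delta$, and
$$\mathbb E\,r(G')\ge k(1-2\delta)(1-\delta)(a-1)^2\ge(1-3\delta)k(a-1)^2 .$$

Otherwise, let $D(F)$ be the set of indices $j$ such that, for some $S$, the triple $(F,S,j)$ has positive probability and $(S,j)$ is detected. By (b), $\mathbb E|D(F)|\ge N\delta$.

Take $j\in D(F)$ and an associated $S$. By (a), $S\subset F\cup\{j\}$. The modulus of a $\mathcal N(\mu,1)$ variable is stochastically increasing in $|\mu|$. A coordinatewise coupling and monotonicity therefore give
$$\mathbb P_{F\cup\{j\}}(|\hat\theta_j|>1)\ge\mathbb P_S(|\hat\theta_j|>1)\ge\delta .$$
The means under $\mathbb P_F$ and $\mathbb P_{F\cup\{j\}}$ are at distance $a$. By the Neyman–Pearson lemma,
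$$\mathbb P_F(|\hat\theta_j|>1)\ge\Phi\big(\Phi^{-1}(\delta)-a\big).$$
Under $\mathbb P_F$ we have $\theta_j=0$. Summing over $D(F)$ gives the second bound.

For fixed $\delta$, we have $\Phi(\Phi^{-1}(\delta)-a)=e^{-(1+o(1))a^2/2}$. Under the asymptotic assumptions, the second bound thus eventually exceeds $ka^2$. Letting $\delta\downarrow0$ gives the last assertion. ∎

**A scheme from lines in a finite plane.** We restrict one string of bits to many nearly disjoint sets, a device used for another purpose by Nisan & Wigderson (1994).

Let $m$ be a power of two and $2\le b\le m$. Choose a subset $X$ of size $b$ of the field $\mathbb F_m$, and put $P=X\times\mathbb F_m$. A *line* is the graph over $X$ of an affine map. There are $k=m^2$ lines. Two distinct lines share at most one point, and each line meets $b(m-1)$ others. Let
$$J=\{(l,u):l\text{ a line},\ u\in\{0,1\}^l\},\qquad|J|=k2^b.$$
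For $\omega\in\{0,1\}^P$ and a line $l$, put
$$G(\omega)=\{(l',\omega|_{l'}):l'\text{ a line}\},$$
$$F(l,\omega)=\{(l',\omega'|_{l'}):l'\ne l,\ \omega'=\omega\text{ outside }l\}.$$
In $F(l,\omega)$, a line $l'\neq l$ contributes two elements if it meets $l$, and one otherwise. The family $\mathcal G$ of all these sets therefore satisfies
$$\max_{S\in\mathcal G}|S|\le k+bm\le2k,\qquad|\mathcal G|\le(k+1)2^{bm}\le e^{2k}. \tag{3}$$

Draw $\omega$ and $l$ uniformly and independently. Set $F=F(l,\omega)$, $G=G(\omega)$ and $i=(l,\omega|_l)$. Property (a) is clear, and (c) holds with $\Delta=0$. The set $F$ is determined by $l$ and the bits outside $l$. Given these, $i$ is uniform over $2^b$ values. We thus have an exchange scheme with parameters $(k,2^b,0)$.

If $b\to\infty$ and $\log m=o(b)$, then $\log(2^b/k)\sim b\log2$. Since $1/\log2<2$, Lemma 2 then applies with $a^2=b$.

### A.5. Proofs of Theorem 1 and Remark 1

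For (i), apply Lemma 1 with $2x$ in place of $x$, and then Proposition 2 with $H=1520x$.

For (ii), take $b=m$, the largest power of two with $10m^2\le x$. Let $\Theta$ consist of the vectors supported on a member of $\mathcal G$ and bounded by $a=\sqrt b$ in each coordinate. By (F3) and (3), $\mathcal R_1(\Theta)\le10k\le x$. By Lemma 2,
$$\mathcal M_1(\Theta)\ge(1-o(1))kb=(1-o(1))k^{3/2},$$
and $k>x/40$. ∎

For the upper bound in Remark 1, take the same $\mathcal F$ and $H$ as in (i). Soft threshold the coordinates in $\bigcup\mathcal F$ at $\sqrt{2H}$ and kill the others. By (F2), the risk is $O(H^2)$.

For the lower bound, consider the vectors supported on one of $\lceil e^k\rceil$ disjoint sets of size $k$. Their minimax risk is $O(k)$, by (F3). If a separable rule has risk at most $k^2$ at zero, then on one of these sets $\mathbb E\,g_i(\xi_i)^2\le k^2e^{-k}$ for every $i$. With $a^2=k/2$, the Cauchy–Schwarz inequality gives $|\mathbb E\,g_i(a+\xi_i)|\le ke^{-k/4}$. The signal equal to $a$ on that set therefore has risk at least $(\frac12-o(1))k^2$. ∎

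### A.6. Proof of Theorem 2

*Part (i).* For $K>1$, apply Lemma 1 at the noise level $K^{-s-1/2}$. This gives a hereditary family with
$$\log|\mathcal F|\le C_1K,\qquad\sup_{\theta\in\Theta}\min_{F\in\mathcal F}\|\theta_{F^c}\|^2\le C_1K^{-2s},$$
where $C_1\ge1$ does not depend on $K$. Choose $K=\varepsilon^{-4/(3+4s)}$, so that
$$K^{-2s}=\varepsilon^2K^{3/2}=\varepsilon^{8s/(3+4s)}.$$
Proposition 2 with $H=C_1K$ gives the claim.

*The partition estimator.* For $\nu\ge1$, use the construction of A.4 with $b=m=2^\nu$ and $k=4^\nu$. Its index set has size $2^{2\nu+b}$. Split each scale $j\ge2\nu+b$ into consecutive windows of this length, and identify each window with $J$.

For $1\le t\le2^{j-2\nu-b}$, let $\mathcal F_{j,\nu,t}$ consist of the subsets of the first $t$ windows whose trace on each window is contained in a member of $\mathcal G$. By (3), these sets have at most $2tk$ elements, and their number is at most $((k+1)8^k)^t\le e^{3tk}$. Put
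$$\tau(B)=\min\{4t\,4^\nu+j:B\in\mathcal F_{j,\nu,t}\},$$
with $\min\emptyset=\infty$. Then $\tau(B)\ge|B|$, and
$$\sum_Be^{-\tau(B)}\le\sum_{j,\nu,t\ge1}e^{-t4^\nu-j}<1 .$$

*The classes.* For (ii), take $j_\nu=2\nu+b$ and $t_\nu=1$. For (iii), fix an integer $\kappa\ge2$ with $s(1-1/\kappa)\ge\sigma$. Take $j_\nu=\kappa b$, and let $t_\nu$ be the total number of windows at that scale.

Put $K_\nu=t_\nu k$. It equals $b^2$ in case (ii) and $2^{(\kappa-1)b}$ in case (iii). In both cases the scales $j_\nu$ are distinct, $j_\nu\le K_\nu$ and $K_{\nu+1}\ge4K_\nu$.

The class consists of the sequences that vanish outside the scales $j_\nu$ and whose restriction to scale $j_\nu$:

- is supported on a member of $\mathcal F_{j_\nu,\nu,t_\nu}$;
- is bounded by $K_\nu^{-s-1/2}$ in each coordinate.

The energy at scale $j_\nu$ is at most $2K_\nu^{-2s}$. The class is therefore compact and solid. In case (iii) this energy is at most $2\cdot2^{-2\sigma j_\nu}$, which gives the Besov bound.

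*Upper bound.* Apply Proposition 1, taking for $S$ the support of $\theta$ on the scales with $K_\nu\le K:=\varepsilon^{-2/(1+2s)}$. Each of these scales contributes at most $5K_\nu$ to $\mathrm{pen}(S)$. Up to an absolute constant, the risk is at most
$$\varepsilon^2+\varepsilon^2\sum_{K_\nu\le K}K_\nu+\sum_{K_\nu>K}K_\nu^{-2s}=O\big(\varepsilon^{4s/(1+2s)}\big).$$

*Lower bound.* Put $\varepsilon_\nu=K_\nu^{-s-1/2}/\sqrt b$. Fix a monotone estimator and the coefficients outside scale $j_\nu$. Independently in each of the $t_\nu$ windows, draw $(F,G,i)$ from the exchange scheme. Use the signal $\varepsilon_\nu\sqrt b\,\mathbf 1_F$ or $\varepsilon_\nu\sqrt b\,\mathbf 1_G$ in that window, each with probability $1/2$.

Apply Lemma 2 to each window, conditionally on the signals in the others. The average risk at noise level $\varepsilon_\nu$ is at least
$$\big(\tfrac12-o(1)\big)\,t_\nu kb\,\varepsilon_\nu^2=\big(\tfrac12-o(1)\big)K_\nu^{-2s}.$$
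For large $\nu$, any element of the class can thus be modified at scale $j_\nu$ alone so that its risk at $\varepsilon_\nu$ exceeds $K_\nu^{-2s}/4$.

Let $O_\mu$ be the set of elements of the class for which this strict inequality holds for some $\nu\ge\mu$. The size of the modification tends to zero, so $O_\mu$ is dense. The risk is lower semicontinuous in $\theta$, being the supremum of the continuous risks for truncated losses. So $O_\mu$ is relatively open. By Baire's theorem, $\bigcap_\mu O_\mu$ is a dense $G_\delta$ set.

In case (ii), $\varepsilon_\nu=K_\nu^{-s-3/4}$, and hence $K_\nu^{-2s}=\varepsilon_\nu^{8s/(3+4s)}$. In case (iii), $b\asymp\log\varepsilon_\nu^{-1}$ and $K_\nu^{-2s}=(\varepsilon_\nu\sqrt b)^{4s/(1+2s)}$. ∎

### A.7. Proof of Theorem 3

*Upper bounds.* Write $\mathcal R=\mathcal R_1(\Theta)$. If $\Theta$ lies in the unit ball, the zero estimator has risk at most $11\mathcal R$, by (F1). Otherwise $\Theta$ contains a unit vector, and $\mathcal R\ge1/11$. Assume the latter, and put $\Lambda=1+2\log n$.

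By (F1) and (F2), soft thresholding at $\sqrt{2\log n}$ has risk at most
$$1+(\Lambda+\pi^2)\mathcal R\le(2\log n+22)\mathcal R .$$
This is the upper bound in (i).

Now let $\Theta$ be $p$-convex. For $\alpha\in[0,1]^n$, average $y_i$ and its soft-thresholded value with weights $\alpha_i$ and $1-\alpha_i$. This estimator is monotone, and its risk is at most
$$1+\sum_i\big(\alpha_i+(1-\alpha_i)\min(\theta_i^2,\Lambda)\big).$$
By the minimax theorem,
$$\mathcal M_1(\Theta)\le1+\sup\sum_i\min(1,\mu_i),\qquad\mu_i=\mathbb E\min(\theta_i^2,\Lambda),$$
where the supremum is over finitely supported priors on $\Theta$.

Draw $T=\lceil\Lambda^{p/2}\rceil$ independent vectors $\theta^t$ from such a prior. The vector with coordinates $\bar\theta_i=(T^{-1}\sum_t|\theta^t_i|^p)^{1/p}$ belongs to $\Theta$. Since $p\le2$, we have $\bar\theta_i^2\ge\sum_tX_t$, where
$$X_t=T^{-2/p}\min\big((\theta_i^t)^2,\Lambda\big)\in[0,1].$$
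Therefore
$$\mathbb E\min(\bar\theta_i^2,1)\ge1-\mathbb E\prod_t(1-X_t)\ge1-e^{-T^{1-2/p}\mu_i}\ge\tfrac12T^{1-2/p}\min(1,\mu_i).$$
By (F1), $\sum_i\min(1,\mu_i)\le22\,T^{2/p-1}\mathcal R\le C_p\Lambda^{1-p/2}\mathcal R$. This is the upper bound in (ii).

*Lower bounds.* Let $b$ be the largest integer with $4b^42^b\le n$, and let $m$ be the power of two in $[b^2,2b^2)$. The construction of A.4 fits in $\mathbb R^n$. Moreover, $bm=o(k)$ and $\log(2^b/k)\sim\log n$.

For (i), let $\Theta$ consist of all vectors supported on a member of $\mathcal G$. By (F3) and (3), $\mathcal R_1(\Theta)\le(1+o(1))k$. For any fixed $\gamma\in(0,2)$, Lemma 2 with $a^2=\gamma\log n$ gives $\mathcal M_1(\Theta)\ge(\gamma-o(1))k\log n$. Let $\gamma\uparrow2$.

For (ii), put $a^2=b$. Let $\Theta$ consist of the vectors such that $|\theta_i|^p\le a^p\rho_i$ for all $i$ and some probability $\rho$ on $\mathcal G$, where $\rho_i=\rho\{S:i\in S\}$. This class is solid and $p$-convex, and it contains $a\mathbf 1_S$ for every $S\in\mathcal G$. By Lemma 2, $\mathcal M_1(\Theta)\ge(1-o(1))ka^2$.

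To bound $\mathcal R_1(\Theta)$ we sample, as in Maurey's empirical method. Given $\theta$ and its associated $\rho$, let $S$ be the union of $T=\lceil a^p\rceil$ independent draws from $\rho$. Then
$$\mathbb E\|\theta_{S^c}\|^2\le a^2\sum_i\rho_i^{2/p}e^{-T\rho_i}\le C_p\,a^2T^{1-2/p}\sum_i\rho_i\le2C_p\,a^pk .$$
There are at most $e^{2Tk}$ unions of $T$ members of $\mathcal G$, each of size at most $2Tk$. By (F3), $\mathcal R_1(\Theta)\le C'_p\,a^pk$. The ratio is thus at least $c_p\,a^{2-p}\asymp(\log n)^{1-p/2}$. ∎

### A.8. Proof of Theorem 4

For $\|x\|_\infty\le Q$, the vector $(\lfloor x_l\rfloor)_l$ is determined by the membership of $x$ in $2kQ$ half-spaces of $V$. By the usual bound on the cells of a hyperplane arrangement, there are at most $(2kQ+1)^d$ sets $F(x)$. The bound on $\mathcal R_1$ follows from (F3).

Let $K=\{x\in V:\|x\|_\infty\le Q/2\}$. Draw $x$, $l$ and $u$ independently and uniformly from $K$, $\{1,\dots,k\}$ and $\{2,\dots,q\}$. Put $x'=x+uv^l$, so that $\|x'\|_\infty\le Q$, and set
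$$F=F(x),\qquad G=\{(l',\lfloor x'_{l'}\rfloor):1\le l'\le k\},\qquad i=(l,\lfloor x_l\rfloor+u).$$

Property (a) holds because $u\ge2$ and $|x'_{l'}-x_{l'}|\le1$ for $l'\ne l$. Given $x$, the index $i$ is uniform over $N=k(q-1)$ values, which gives (b).

For (c), define $(G',i')$ in the same way with $u=0$. The intersection $K\cap(K+uv^l)$ contains $(1-2q/Q)K$. Hence
$$\Delta\le1-(1-2q/Q)^d\le2/k .$$
All the signals involved belong to $\Theta(V,Q)$. Lemma 2 with $a^2=\gamma\log q$, followed by $\gamma\uparrow2$, gives the bound on $\mathcal M_1$.

Finally, a uniformly distributed subspace is the range of a $k\times d$ standard Gaussian matrix, with rows $g_1,\dots,g_k$. Take
$$v^l_{l'}=\langle g_{l'},g_l\rangle/\|g_l\|^2 .$$
Let $d=\lfloor k/\log^2k\rfloor$. By union bounds, with probability tending to one, $\|g_l\|^2\ge d/2$ for all $l$ and $|v^l_{l'}|\le\sqrt{12(\log k)/d}$ for all $l\ne l'$. For large $k$, the subspace is then $q$-incoherent with $q=\lfloor\sqrt k/\log^2k\rfloor$. Since $2\log q\sim\log k$ and $d\log(3k^4)=o(k)$, the last assertion follows. ∎
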